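\documentclass[10pt,onecolumn]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{subfig}
\usepackage{tikz}
\usepackage{cite}

\newtheorem{theorem}{{\bf Theorem}}
\newtheorem{lemma}{{\bf Lemma}}
\newtheorem{corollary}{{\bf Corollary}}
\newtheorem{example}{{\bf Example}}
\newtheorem{definition}{{\bf Definition}}
\newtheorem{fact}{{\bf Fact}}
\newtheorem{remark}{Remark}

\newcommand{\net}{\mathcal{N}}
\newcommand{\cg}{\mathcal{G}}
\newcommand{\emb}{\mathcal{E}}
\newcommand{\embs}{\mathbb{E}}
\newcommand{\opt}{\mathsf{opt}}

\begin{document}

\title{On the Hardness of Maximizing the Rate of Networked Computation:
A Direct Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Given a capacitated network $\net$ and a DAG $\cg$ that prescribes how a
function is to be evaluated, the maximum rate of computation is the value of a
linear program that packs embeddings of $\cg$ in $\net$. Vyavahare, Limaye,
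Diwan and Manjunath [arXiv:1507.04234] showed that solving this program is MAX
SNP-hard even if $\net$ has three nodes, the weights of $\cg$ are bounded, and
all degrees of $\cg$ except that of the sink are bounded. Their proof uses the
ellipsoid method, polarity and a gadget for multiterminal cuts.

We give a short proof by counting transmissions. To a graph of maximum degree
four we associate a polynomial, to be evaluated monomial by monomial on a
triangle with links of capacity $c$. As in the original proof, several sources
share a network node. The maximum rate is exactly $3c/(K+\tau)$, where $\tau$ is
the vertex cover number of the graph and $K$ depends only on its numbers of
vertices and edges. The only outside result used is the MAX SNP-hardness of
bounded-degree vertex cover. The hard instances have unit weights, depth two,
and degree at most seven outside the sink.
\end{abstract}

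\begin{IEEEkeywords}
In-network computation, maximum computation rate, packing linear program,
vertex cover, MAX SNP-hardness.
\end{IEEEkeywords}

\section{Introduction}
\label{sec:intro}

Suppose that two servers produce streams of data and that a third server, the
\emph{sink}, wants a function of these streams. The raw data can be shipped to
the sink, or parts of the function can be evaluated elsewhere and their values
shipped instead. Since the links have limited capacity, these choices determine
the \emph{rate} at which the sink obtains the function. This paper is about the
difficulty of making them optimally. The following example contains the main
idea of our proof.

\begin{example}
\label{ex:intro}
Let the network be a triangle on the nodes $A,B,t$. Node $A$ holds bits $a,a'$,
node $B$ holds bits $b,b'$, and the sink $t$ has to evaluate $ab+aa'b+abb'$
according to the schema of Fig.~\ref{fig:intro}a. In Fig.~\ref{fig:intro}b all
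the bits go to $t$, which takes four transmissions. In Fig.~\ref{fig:intro}c the
nodes $A$ and $B$ exchange $a$ and $b$, form the three products and send them to
$t$, which takes five. The extra transmission buys something: $a$ is now known
at $B$ and $b$ at $A$, where other products can use them for free.
\end{example}

\begin{figure}[t]
\centering
\subfloat[]{
\begin{tikzpicture}[>=latex,font=\footnotesize]
 \node (ap) at (-1.8,2) {$a'$};   \node (a)  at (-0.6,2) {$a$};
 \node (b)  at (0.6,2)  {$b$};    \node (bp) at (1.8,2)  {$b'$};
 \node[draw] (p) at (-1.3,0.9) {$aa'b$};
 \node[draw] (q) at (0,0.9)    {$ab$};
 \node[draw] (r) at (1.3,0.9)  {$abb'$};
 \node[draw,circle,inner sep=1pt] (s) at (0,0) {$+$};
 \foreach \g in {p,q,r}{
   \draw[->] (a)--(\g); \draw[->] (b)--(\g); \draw[->] (\g)--(s);}
 \draw[->] (ap)--(p); \draw[->] (bp)--(r);
\end{tikzpicture}}
\hspace{20pt}
\subfloat[]{
\begin{tikzpicture}[>=latex,font=\footnotesize]
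 \node[draw,circle] (A) at (-1.2,1.8) {$A$};
 \node[draw,circle] (B) at (1.2,1.8)  {$B$};
 \node[draw,circle] (t) at (0,0)      {$t$};
 \draw[dotted] (A)--(B);
 \draw[->] (A)--node[left]{$a,a'$}(t);
 \draw[->] (B)--node[right]{$b,b'$}(t);
\end{tikzpicture}}
\hspace{20pt}
\subfloat[]{
\begin{tikzpicture}[>=latex,font=\footnotesize]
 \node[draw,circle] (A) at (-1.2,1.8) {$A$};
 \node[draw,circle] (B) at (1.2,1.8)  {$B$};
 \node[draw,circle] (t) at (0,0)      {$t$};
 \draw[<->] (A)--node[above]{$a,b$}(B);
 \draw[->] (A)--node[left]{$ab,\ aa'b$}(t);
 \draw[->] (B)--node[right]{$abb'$}(t);
\end{tikzpicture}}
\caption{(a) Schema for $ab+aa'b+abb'$. (b) An implementation with four
transmissions. (c) An implementation with five.}
\label{fig:intro}
\end{figure}

If a function contains many copies of this example, which copies should pay for
the exchange? We shall see that this question encodes minimum vertex cover.

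\subsection{Hardness of the Maximum Rate Problem}

Shah, Dey and Manjunath \cite{Shah13} showed that the maximum rate can be found
in polynomial time when the schema is a tree. Vyavahare, Limaye, Diwan and
Manjunath \cite{VLDM} considered arbitrary DAGs and expressed the maximum rate
as the value of a packing linear program, called CALP. Their main theorem
\cite[Theorem~2]{VLDM} states that solving CALP is MAX SNP-hard even when
(i)~the vertices of the schema other than the sink have bounded degree, (ii)~its
edges have bounded weight, (iii)~edges leaving the same vertex have equal
weight, and (iv)~the network has three nodes.

Their proof, the only earlier one that we know, has two parts. The first follows
Jain, Mahdian and Salavatipour \cite{Jain03} and uses the ellipsoid method and
polarity to pass between CALP and the problem of finding a cheapest embedding.
The second reduces maximum cut in cubic graphs to the latter problem. It relies
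on the nine-vertex gadget of Dahlhaus et al.\ \cite{Dahlhaus94} and on their
analysis of it, on a second gadget that equalizes weights, and on a case
analysis that removes repeated computations from an embedding.

In this paper we reduce vertex cover directly to CALP (Theorem~\ref{thm:main}).
Our schema has unit weights, and each of its intermediate vertices feeds only
the sink. So there are no weights to equalize and no repeated computations to
remove, and Example~\ref{ex:intro} takes the place of the multiterminal cut
gadget.

\subsection{Relating Rate to Cost by Balancing the Links}

On a triangle with links of capacity $c$, if every embedding makes at least $C$
transmissions then the rate is at most $3c/C$. This is the easy direction of
linear programming duality. The bound need not be attained, since a cheap
embedding may load the links unevenly. We remedy this by adding products of two
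fresh bits to the function. Such a product costs two transmissions wherever it
is formed, and its position determines which link it leaves unused. With enough
of these products the loads can be made exactly equal
(Lemma~\ref{lm:cover-to-rate}). This replaces the ellipsoid and polarity
arguments.

Several ingredients have precedents. The triangle with two source nodes and a
sink is the network used in \cite{VLDM}. Charging a value once for each node
that receives it is the connectivity metric of hypergraph partitioning; see
\cite{Papp22}. Vertex cover is a familiar starting point for cut and data
movement problems, such as node multiway cut \cite{Garg04} and red-blue pebbling
\cite{Bohnlein24}. That repeating an operation of out-degree one is useless is
also noted, for a scheduling model, in \cite{Papp26}. None of these results is
needed in the proof.

\section{Notations and Problem Definition}
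\label{sec:def}

We work in the model of \cite{VLDM}. The network is an undirected graph
$\net=(V,E)$ with a capacity $c(e)\geq 0$ on each link $e$ and a sink node $t$.
The schema is a DAG $\cg$ with one sink. Each source of $\cg$ is assigned to a
node of $\net$, which we call its \emph{home}. Several sources may have the same
home, as they do in the reduction of \cite{VLDM}. Each vertex of $\cg$ other
than the sink produces a function $\theta$, which is carried by all its outgoing
edges. The number of bits $w(\theta)$ of this function is the weight of these
edges.

\subsection{Embeddings}

Paths in $\net$ are simple, and a path may consist of a single node.

\begin{definition}[\textbf{Embedding} \cite{VLDM}]
\label{def:emb}
An embedding $\emb$ assigns to each edge $\gamma$ of $\cg$ a nonempty set
$\emb(\gamma)$ of paths in $\net$, subject to the following rules.
\begin{enumerate}
\item If $\gamma$ leaves a source, its paths start at the home of that source.
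\item If $\gamma$ enters the sink, its paths end at $t$.
\item If $\gamma$ enters a vertex and $\gamma'$ leaves it, then each path of
$\gamma'$ starts where some path of $\gamma$ ends, and each path of $\gamma$
ends where some path of $\gamma'$ starts.
\item Different paths of $\gamma$ have different end nodes.
\item Paths of $\gamma$ with different start nodes are disjoint.
\end{enumerate}
\end{definition}

A link $e$ \emph{carries} $\theta$ if it lies on a path of some edge of $\cg$
that carries $\theta$. The \emph{load} $r_\emb(e)$ is the sum of $w(\theta)$
over the functions carried by $e$. Each function is counted once, however many
of its paths use $e$. The \emph{cost} of $\emb$ is
\[
 C(\emb):=\sum_{e\in E} r_\emb(e).
\]

\subsection{Capacity Achieving LP (CALP)}

Let $\embs$ be the set of all embeddings of $\cg$ in $\net$.

\noindent\rule{\columnwidth}{0.75pt}

\noindent\textbf{CALP:} Maximize the rate $R=\sum_{\emb\in\embs}x(\emb)$
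\textbf{subject to}
\begin{enumerate}
\item $\sum_{\emb\in\embs} r_\emb(e)\,x(\emb)\leq c(e)$ for every $e\in E$,
\item $x(\emb)\geq 0$ for every $\emb\in\embs$.
\end{enumerate}

\noindent\rule{\columnwidth}{0.75pt}

A solution is presented as the list of embeddings with $x(\emb)>0$, together
with these values. We write $R^*$ for the optimum.

\subsection{Linear Reductions}

An \emph{L-reduction} \cite{PY91} between two optimization problems consists of
two polynomial time maps and two constants $\alpha,\beta>0$. The first map takes
an instance $\phi$ to an instance $\psi$ with
$\opt(\psi)\leq\alpha\,\opt(\phi)$. The second takes a feasible solution of
$\psi$ of value $q$ to a feasible solution of $\phi$ whose value differs from
$\opt(\phi)$ by at most $\beta\,|q-\opt(\psi)|$. A problem is MAX SNP-hard if
some MAX SNP-hard problem L-reduces to it. We use one known result.

\begin{fact}[\cite{PY91}; see \cite{AK00} for maximum degree three]
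\label{fact:vc}
Finding a minimum vertex cover in graphs of maximum degree at most four is MAX
SNP-hard.
\end{fact}

\section{Complexity of CALP}
\label{sec:hardness}

\begin{theorem}
\label{thm:main}
Solving CALP is MAX SNP-hard, even on instances in which: (1)~every vertex of
$\cg$ other than the sink has total degree at most seven; (2)~every edge of
$\cg$ has weight one; (3)~every path in $\cg$ from a source to the sink has two
edges; and (4)~$\net$ is a triangle whose links have equal capacity.
\end{theorem}

Conditions (1), (2) and (4) imply the restrictions (i)--(iv) of
Section~\ref{sec:intro}, so this contains \cite[Theorem~2]{VLDM}.

\textbf{Proof Outline:}
\begin{enumerate}
\item From a graph $H$ we build an instance of CALP and a number $K$.
\item We show that an embedding of cost $C$ yields a vertex cover of size at
most $C-K$.
\item We show that a vertex cover $U$ yields a solution of rate $3c/(K+|U|)$.
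\item We deduce the value of $R^*$ and check that the reduction is linear.
\end{enumerate}

\subsection{Step 1 of the proof}

Let $H=(V_H,E_H)$ have maximum degree at most four, $n$ vertices, $m\geq 1$
edges and vertex cover number $\tau$. Isolated vertices can be deleted, so we
assume that there are none. Fix an order of the two ends of each edge, and write
the edge as $uv$ in that order. Put
\[
 M:=5n+3m,\qquad K:=4n+3m+2M=14n+9m .
\]
The network is the triangle on $A,B,t$, with the same capacity $c>0$ on every
link. The function is the following polynomial over $\mathbb{F}_2$:
\begin{equation}
\label{eq:f}
 f=\sum_{v\in V_H}\bigl(a_vb_v+a_va'_vb_v+a_vb_vb'_v\bigr)
  +\sum_{uv\in E_H} a_u\,b_v\,a_{uv}a'_{uv}\,b_{uv}b'_{uv}
  +\sum_{j=1}^{M}a_jb_j .
\end{equation}
Differently named variables are distinct bits. Those written with the letter $a$
have home $A$, and those written with $b$ have home $B$.

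The schema $\cg$ has a source for each variable and a vertex, called a
\emph{gate}, for each monomial. A gate has an incoming edge from each of its
variables and one outgoing edge, which goes to the sink. The sink forms the sum.
All weights are one. A variable occurs in at most $3+4$ monomials and a monomial
has at most six variables, so conditions (1)--(4) hold.

We partition the variables and gates into \emph{blocks}, one for each index of
summation in \eqref{eq:f}.
\begin{itemize}
\item The block of a vertex $v$ consists of $a_v,a'_v,b_v,b'_v$ and the three
gates of $v$.
\item The block of an edge $uv$ consists of $a_{uv},a'_{uv},b_{uv},b'_{uv}$ and
the gate of $uv$.
\item The $j$-th \emph{filler} consists of $a_j,b_j$ and the gate $a_jb_j$.
\end{itemize}
In an embedding, the cost of a variable or gate is the number of links that
carry it, and the cost of a block is the total cost of its members. Thus
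$C(\emb)$ is the sum of the costs of the blocks.

\subsection{Step 2 of the proof}

\begin{lemma}
\label{lm:emb-to-cover}
From any embedding $\emb$ one can compute in polynomial time a vertex cover $U$
of $H$ with $K+|U|\leq C(\emb)$.
\end{lemma}

\begin{proof}
By rules 2 and 4 of Definition~\ref{def:emb}, the outgoing edge of a gate has
exactly one path. We say that the gate is \emph{at} the start node of this path.
A gate that is not at $t$ costs at least one. We say that a variable is
\emph{delivered} to a node if some gate that uses it is at that node. By rules 1
and 3, the links carrying a variable connect its home to all the nodes to which
it is delivered. Hence a variable delivered to $d$ nodes other than its home
costs at least $d$.

Call a vertex $v$ of $H$ \emph{marked} if $a_v$ is delivered to $B$ or $b_v$ is
delivered to $A$. We bound the cost of each block.

\emph{A filler costs at least $2$.} If its gate is at $t$, both variables
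travel. Otherwise one variable and the gate do.

\emph{An edge block costs at least $3$, and at least $4$ if its gate is at $t$.}
If the gate is at $t$, all four variables of the block travel. Otherwise two of
them and the gate do.

\emph{The block of an unmarked vertex $v$ costs at least $4$.} Each of its gates
uses both $a_v$ and $b_v$, so all three are at $t$, and all four variables
travel.

\emph{The block of a marked vertex $v$ costs at least $5$.} There are two cases.
\begin{enumerate}
\item Some gate of the block is at $t$. Then $a_v$ and $b_v$ are both delivered
to $t$, and since $v$ is marked they cost at least $3$ together. The variable
$a'_v$ and the gate $a_va'_vb_v$ cost at least $1$ together, as the gate cannot
be at both $A$ and $t$. The same holds for $b'_v$ and $a_vb_vb'_v$.
\item No gate of the block is at $t$. Then the gates cost at least $3$, and two
variables travel: $b_v,b'_v$ if the three gates are all at $A$; $a_v,a'_v$ if
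they are all at $B$; and $a_v,b_v$ otherwise.
\end{enumerate}

Let $k$ be the number of marked vertices and $h$ the number of edges whose gate
is at $t$. Adding the bounds gives
\[
 C(\emb)\geq 2M+(3m+h)+(4n+k)=K+k+h .
\]
The gate of an edge $uv$ uses $a_u$ and $b_v$. So $v$ is marked if this gate is
at $A$, and $u$ is marked if it is at $B$. Therefore the marked vertices,
together with one end of each of the $h$ edges whose gate is at $t$, form a
vertex cover of size at most $k+h$.
\end{proof}

\subsection{Step 3 of the proof}

\begin{lemma}
\label{lm:cover-to-rate}
For every vertex cover $U$ of $H$, CALP has a feasible solution of rate
$3c/(K+|U|)$. It uses at most three embeddings, each of which has cost $K+|U|$
and gives every edge of $\cg$ a single path.
\end{lemma}

\begin{proof}
We choose a node for each gate. Every edge of $\cg$ is then mapped to the link
joining the positions of its ends, or to a one-node path if these coincide. This
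satisfies Definition~\ref{def:emb}.

For $v\notin U$, put the three gates of $v$ at $t$, as in Fig.~\ref{fig:intro}b,
at cost $4$. For $v\in U$, put $a_vb_v$ and $a_va'_vb_v$ at $A$ and $a_vb_vb'_v$
at $B$, as in Fig.~\ref{fig:intro}c, at cost $5$. This sends $a_v$ to $B$ and
$b_v$ to $A$. Put the gate of an edge $uv$ at $B$ if $u\in U$. Otherwise
$v\in U$, and we put it at $A$. In both cases $a_u$ and $b_v$ are already
available there, so the vertex blocks incur no further cost, and the edge block
costs $3$. The vertex and edge blocks together therefore cost
\[
 L:=4n+3m+|U|\leq M .
\]

It remains to place the fillers. For $z\in\{A,B,t\}$, let $e_z$ be the link
opposite to $z$, and let $\ell_z$ be the load that the vertex and edge blocks
put on $e_z$. Then $\ell_A+\ell_B+\ell_t=L$. Let $\emb_z$ be the embedding
obtained by putting all the filler gates at $z$. In $\emb_z$ the fillers add
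nothing to $e_z$ and add $M$ to each of the other two links. In particular
$C(\emb_z)=L+2M=K+|U|$. The numbers
\[
 p_z:=\frac{1}{M}\Bigl(\ell_z+\frac{M-L}{3}\Bigr),\qquad z\in\{A,B,t\},
\]
are nonnegative and sum to one. If the three embeddings are mixed in these
proportions, the average load on $e_z$ is
\[
 \ell_z+M(1-p_z)=M-\frac{M-L}{3}=\frac{K+|U|}{3}.
\]
So the solution $x(\emb_z):=3c\,p_z/(K+|U|)$ meets all three capacity
constraints with equality, and it has the stated rate.
\end{proof}

\subsection{Step 4 of the proof}

Let $x$ be a feasible solution of rate $R>0$. The sum of the three capacity
constraints is $\sum_\emb C(\emb)\,x(\emb)\leq 3c$, so the cheapest embedding
used by $x$ costs at most $3c/R$. Applying Lemma~\ref{lm:emb-to-cover} to this
embedding gives, in polynomial time, a vertex cover $U$ with
\begin{equation}
\label{eq:upper}
 R\leq\frac{3c}{K+|U|}.
\end{equation}
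If $R=0$ we take $U=V_H$, and \eqref{eq:upper} still holds. Since
$|U|\geq\tau$, this inequality and Lemma~\ref{lm:cover-to-rate} show that
\begin{equation}
\label{eq:exact}
 R^*=\frac{3c}{K+\tau}.
\end{equation}

Now take $c=K^2$. We have $n\leq 2m$ because $H$ has no isolated vertex, and
$m\leq 4\tau$ because a vertex covers at most four edges. Hence
$K\leq 37m\leq 148\tau$, and
\[
 R^*\leq 3K\leq 444\,\tau .
\]
Moreover, $\tau\leq|U|\leq n\leq K/14$, so \eqref{eq:upper} and
\eqref{eq:exact} give
\[
 R^*-R\;\geq\;\frac{3K^2}{(K+\tau)(K+|U|)}\,\bigl(|U|-\tau\bigr)
 \;\geq\;|U|-\tau .
\]
Thus the construction is an L-reduction with $\alpha=444$ and $\beta=1$. By
Fact~\ref{fact:vc}, Theorem~\ref{thm:main} follows. \hfill$\blacksquare$

\begin{remark}
A MAX SNP-hard problem has no polynomial time approximation scheme unless
$\mathrm{P}=\mathrm{NP}$ \cite{ALMSS}. Changing $c$ only rescales the feasible
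solutions, so this consequence also holds for the triangle with unit capacities.
\end{remark}

Two related problems are shown to be MAX SNP-hard in \cite{VLDM}. One is R-CALP,
in which only embeddings with a single path for each edge may be packed. The
other is finding a cheapest embedding. The same construction covers both.

\begin{corollary}
Under conditions (1)--(4) of Theorem~\ref{thm:main}, solving R-CALP and finding
an embedding that minimizes $C(\emb)$ are both MAX SNP-hard.
\end{corollary}

\begin{proof}
Lemma~\ref{lm:emb-to-cover} holds for all embeddings, and
Lemma~\ref{lm:cover-to-rate} uses only single paths. So Step~4 applies to R-CALP
without change. The two lemmas also show that the minimum cost is
$K+\tau\leq149\tau$, and that an embedding $\emb$ yields a cover $U$ with
$|U|-\tau\leq C(\emb)-(K+\tau)$. This is an L-reduction with $\alpha=149$ and
$\beta=1$.
\end{proof}

\section{Discussion}

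We have shown that maximizing the rate is MAX SNP-hard already for the
sum-of-monomials schema of a polynomial of degree six on a triangle. As in
\cite{VLDM}, the result concerns a prescribed schema, whose sink has unbounded
in-degree. It does not address schemes that rearrange the formula or use network
coding. Our argument makes the general relation between approximating CALP and
approximating the cheapest embedding \cite[Theorem~3]{VLDM} unnecessary for
hardness. It does not reprove that relation, on which the approximation
algorithms of \cite{VLDM} are based. We have not tried to optimize the
constants, and it would be interesting to determine the best approximation ratio
achievable on a triangle.

\end{document}
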